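# Gaussian networks of bounded complexity with nearly optimal uniform accuracy in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with the Gaussian kernel produces a function $f=\sum_{i=1}^m c_iK_{x_i}$ on $\mathbb R^d$ with one unit per example. We study how accurately, in the supremum norm over $\mathbb R^d$, such a function can be replaced by $n$ units computed in polynomial time. The standard dimension-independent rate is $\|c\|_1n^{-1/2}$, and it cannot be improved with centers chosen among the data. We give two randomized algorithms that improve it. Both use signed weights and polynomially many real-arithmetic operations, and neither makes any assumption on the dimension or the data. The first keeps the kernel, constructs new centers, and has error $O(\|c\|_1n^{-3/4}\log^2n)$. The second also adapts the covariances of the units and has error $\|c\|_1n^{-1+o(1)}$, while its output is still stored and evaluated at cost $O(nd)$. The exponent $1$ is optimal in the worst case among all networks of $n$ Gaussian units.

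**Keywords:** kernel methods, model complexity, radial-basis-function networks, reduced sets, uniform approximation, dimension-independent rates, polynomial-time algorithms

## 1 Introduction

A kernel method trained on $m$ examples returns a network with $m$ units,
$$f=\sum_{i=1}^m c_iK_{x_i},$$
so the cost of storing and using the model grows with the sample. In a neural network, the number $n$ of units is chosen by the user and the parameters inside the units are adjustable. One would like to obtain the predictions of the first model at the cost of the second.

Kůrková and Sanguineti [16] studied this question for networks of $n$ kernel units with arbitrary centers. Using the Maurey–Jones–Barron theorem [3, 13, 22], they estimated the distance from $f$ to near-minimizers of the regularized error over such networks. Their estimates do not depend on the input dimension $d$, and in the supremum norm they decrease at best as $n^{-1/2}$. The search for the network was left to heuristics, as it is in reduced-set methods [6] and in networks with adjustable centers and metrics [23]. This leaves open whether an efficient algorithm can provably gain anything from adjustable inner parameters. We consider this question in the supremum norm, which controls the predictions at every input and hence under every test distribution.

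For centers chosen among the data, the rates are now well understood. Normalize $\|c\|_1=1$. Sampling gives error $O(n^{-1/2})$. Discrepancy methods give $\sqrt d/n$ up to logarithmic factors, and Phillips and Tai [21] proved a nearly matching lower bound. See also [5, 11, 15] and, for attention models, [9, 18]. Thus selection gains nothing over sampling in the worst case when $d\ge n$. An error of about $1/n$ can be obtained at each input fixed in advance [7, 8], but that guarantee is not uniform.

For arbitrary centers, the existence of better networks follows from known arguments. After $n$ steps, the orthogonal greedy algorithm leaves a residual of squared Hilbert norm at most $1/n$ [10]. Each further step lowers this squared norm by at least the squared supremum norm of the residual, a fact exploited in [27]. So one of the first $2n$ iterates has uniform error at most $1/n$. However, each step maximizes a signed sum of Gaussians over $\mathbb R^d$. This task contains, as a limiting case, the NP-hard maximization of a cubic form on the sphere [12]. To our knowledge, no polynomial-time construction of Gaussian networks was known to have a dimension-independent uniform rate with exponent larger than $1/2$.

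We give two such constructions. The table lists worst-case errors for $\|c\|_1=1$, unrestricted $d$ and signed weights, up to absolute constants.

| Units | Attained in randomized polynomial time | Lower bound |
|---|---|---|
| Kernel units centered at data points | $n^{-1/2}$ (sampling) | $n^{-1/2}$ |
| Kernel units with arbitrary centers | $n^{-3/4}\log^2n$ (Theorem 5.1) | $n^{-1}$ |
| Gaussians with arbitrary centers and covariances | $n^{-1+o(1)}$ (Theorem 5.2) | $n^{-1}$ |

Hence $\varepsilon^{-1-o(1)}$ efficiently computable Gaussian units suffice for uniform accuracy $\varepsilon$, whereas order $\varepsilon^{-2}$ units centered at the data may be necessary. We do not determine the best polynomial-time exponent in the second row.

Neither algorithm searches for points where the residual is large. Both rely on the fact that two Gaussian units can imitate a Gaussian multiplied by an arbitrary linear function, and so can carry a whole vector of coefficients. The first algorithm uses this to correct the sampling error to first order around a subspace of dimension about $\sqrt n$. The second splits the sampling error along its own principal directions. The part that involves $2^s$ directions has a random representation with variance proportional to $2^{-s}$, which cancels the cost of uniformity over those directions.

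Several ingredients are borrowed. These are regularized Nyström approximation [2, 25], sampling of residuals [19], random Fourier features [24], and ball growing [1]. Treating the low-order Taylor terms separately from a subsampled remainder also appears in [8], for a different guarantee.

Section 2 fixes the notation and the model of computation. Section 3 gives the lower bounds. Section 4 develops the two constructions for centers lying in a ball. Section 5 removes that restriction, proves the main theorems, and applies them to learning and to other radial kernels. Section 6 discusses the results, and the Appendix states the probabilistic inequalities that we use.

## 2 Regularized learning and Gaussian models of bounded complexity

Let
$$K(x,u)=K_x(u)=e^{-\|x-u\|^2/2},\qquad x,u\in\mathbb R^d .$$
Other widths reduce to this one by rescaling. We write $(\mathcal H_K,\|\cdot\|_K)$ for the reproducing kernel Hilbert space of $K$, and $\|\cdot\|_\infty$ for the supremum norm over $\mathbb R^d$. Then $\|f\|_\infty\le\|f\|_K$.

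For a sample $(x_i,y_i)_{i=1}^m$ and $\gamma>0$, the functional
$$\mathcal E_\gamma(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2$$
has the unique minimizer
$$g^o=\sum_{i=1}^m c_iK_{x_i},\qquad (\gamma mI+\mathcal K[x])c=y, \tag{2.1}$$
where $\mathcal K[x]$ is the Gram matrix. With $y_{\max}=\max_i|y_i|$ we have, as in [16, Proposition 5.2],
$$\|c\|_1\le\sqrt m\,\|c\|_2\le\frac{\|y\|_2}{\gamma\sqrt m}\le\frac{y_{\max}}\gamma. \tag{2.2}$$

We use two dictionaries,
$$G_K=\{K_z:z\in\mathbb R^d\}\ \subset\ \mathcal G=\{u\mapsto e^{-\langle u-z,M(u-z)\rangle/2}:z\in\mathbb R^d,\ M\succ0\}.$$
The notation $\operatorname{span}_n$ refers to real linear combinations of at most $n$ elements.

Algorithms work with real numbers. Arithmetic, comparisons, elementary functions, and uniform or normal random draws have unit cost. The spectral decomposition of a symmetric matrix has polynomial cost.

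Logarithms are natural, the norm of a matrix is its operator norm, and $C$ denotes absolute constants that may change from line to line.

## 3 Limits on the accuracy of models of bounded complexity

Part (i) of the next proposition is a simple version, for arbitrary real weights, of the obstruction described in [21].

**Proposition 3.1** *Let $n\ge1$, $m=2n$, $c_i=(-1)^i/m$, and $f=\sum_{i=1}^mc_iK_{x_i}$. Let $e_1,\dots,e_d$ be the standard basis.*

*(i) If $d\ge2n$ and $x_i=e_i$, then $\|f-g\|_\infty\ge1/(2e\sqrt n)$ for every $g\in\operatorname{span}_n\{K_{x_1},\dots,K_{x_m}\}$.*

*(ii) If $d\ge1$ and $x_i=3ie_1$, then $\|f-h\|_\infty\ge1/(4n)$ for every $h\in\operatorname{span}_n\mathcal G$.*

*(iii) If $n\ge1/\gamma$, then in both cases $f$ is the solution (2.1) for a sample with $y_{\max}\le2\gamma$.*

**Proof.** (i) Let $J$ consist of $n$ indices not used by $g$, and put $u=n^{-1/2}\sum_{i\in J}(-1)^ie_i$. Then $g(u)=g(-u)$, while
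$$f(u)-f(-u)=e^{-1}\sinh(n^{-1/2})\ge e^{-1}n^{-1/2}.$$

(ii) We have $1/(2m)\le(-1)^if(x_i)\le2/m$. If the error were smaller than $1/(2m)$, the values $h(x_1),\dots,h(x_{2n})$ would alternate strictly in sign. On the line $\mathbb Re_1$, the function $h$ is a combination of at most $n$ univariate Gaussians. A small perturbation makes their variances distinct and preserves the signs, so the perturbed combination has at least $2n-1$ zeros. But a nontrivial combination of $n$ univariate Gaussians with distinct variances has at most $2n-2$ zeros [14].

(iii) Put $y_i=\gamma mc_i+f(x_i)$. In both cases $|f(x_i)|\le2/m\le\gamma$. □

## 4 Approximation of kernel sums with centers in a ball

Throughout this section, $N$ is an integer larger than a suitable absolute constant, and
$$L=\log N,\qquad \rho=10\sqrt L,\qquad 1\le k\le N .$$
"With high probability" means with probability at least $1-CLN^{-4}$, and "polynomial" refers to $N$ and $d$. A *short sum* is a function $\sum_ic_iK_{x_i}$ with at most $N^2$ terms and $\|c\|_1=1$.

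For a vector $c$ with $\|c\|_1=1$, draw indices $i_1,\dots,i_k$ independently with probabilities $|c_i|$. The *$k$-sample* of $c$ is the vector
$$c^{(k)}_i=\operatorname{sgn}(c_i)\,\#\{j:i_j=i\}/k .$$
It has mean $c$, at most $k$ nonzero entries, and $\|c^{(k)}\|_1=1$.

We begin with two lemmas used in both constructions.

**Lemma 4.1** *Let $\mathcal T$ be a finite set and $(\xi,w)$ a random pair, where $\xi$ maps $\mathcal T$ to a Euclidean space and $w$ lies in a Euclidean space of dimension at most $N^2$. Suppose that*
$$\|w\|\le\sigma\sqrt k,\qquad \mathbb E\,ww^T\preceq\sigma^2I,\qquad \|\xi(t)\|\le|\langle w,h_t\rangle|\quad(t\in\mathcal T),$$
*where the $h_t$ are deterministic and $\|h_t\|\le1$. Then, for independent copies $(\xi_j,w_j)$, with probability at least $1-N^{-4}$,*
$$\max_{t\in\mathcal T}\Big\|\frac1k\sum_{j=1}^k\xi_j(t)-\mathbb E\xi(t)\Big\|\le C\sigma\sqrt{\frac{L(L+\log|\mathcal T|)}k}.$$

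**Proof.** Put $V=\|\sum_jw_jw_j^T\|$, $q=4L$ and $p=q+\log|\mathcal T|$. Inequality (7.2), with $B=\sigma^2k$ and $v=\sigma^4k$, gives
$$\Pr\{V>Ck\sigma^2(1+\eta)\}\le2N^2e^{-\eta}\qquad(\eta>0).$$
Hence $\|V\|_{L_q}\le Ck\sigma^2L$.

For every $t$ we have $\sum_j\|\xi_j(t)\|^2\le V$. Condition on the pairs $(\xi_j,w_j)$ and introduce independent signs $\epsilon_j$. By (7.3), the conditional $L_p$-norm of $\max_t\|\sum_j\epsilon_j\xi_j(t)\|$ is at most $|\mathcal T|^{1/p}\sqrt{pV}\le e\sqrt{pV}$. The same bound holds for its conditional $L_q$-norm.

By (7.4), the maximum in the statement therefore has $L_q$-norm at most $C\sigma\sqrt{pL/k}$. It exceeds $e$ times this bound with probability at most $e^{-q}=N^{-4}$. □

**Lemma 4.2** *Let $\Phi$ be a positive multiple of an element of $\mathcal G$ with $\Phi(u)\le e^{-\|u-z\|^2/(4N^2)}$. Let $a\in\mathbb R$ and $\|w\|\le N^3$. Then $(a+\langle w,u-z\rangle)\Phi(u)$ is uniformly within $N^{-10}$ of an explicit linear combination of two translates of $\Phi$.*

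**Proof.** Put $\delta=N^{-20}$ and replace $\langle w,u-z\rangle$ by $(e^{\delta\langle w,u-z\rangle}-1)/\delta$. Completing the square shows that $e^{\delta\langle w,u-z\rangle}\Phi(u)$ is a multiple of a translate of $\Phi$. If $\|u-z\|=Nt$, the error is at most $\frac12N^{-12}t^2e^{t-t^2/4}\le N^{-10}$. □

The first construction uses only translates of the kernel.

**Proposition 4.3** *Let $f=\sum_ic_iK_{x_i}$ be a short sum with $\|x_i\|\le N^3$. In polynomial time one can construct $g\in\operatorname{span}_{5k}G_K$ such that, with high probability,*

*(i) $\|f-g\|_\infty\le CL^2k^{-3/4}$;*

*(ii) $|f(u)-g(u)|\le1/N$ whenever $\min_i\|u-x_i\|\ge2\rho$.*

**Proof.** *Step 1: a subspace.* Given a subspace $U$, write $x_i=z_i+v_i$ with $z_i\in U$ and $v_i\perp U$. For a vector $v$, put $\hat v=v/\sqrt{1+\|v\|^2}$. We construct $U$ so that
$$\dim U\le7L\sqrt k,\qquad \sum_i|c_i|\,\hat v_i\hat v_i^T\preceq k^{-1/2}I. \tag{4.1}$$

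Start with $U=\{0\}$. While the second condition fails, add to $U$ a top unit eigenvector $e$ of the matrix in (4.1). The nonnegative quantity $\sum_i|c_i|\log(1+\|v_i\|^2)$ then changes by
$$\sum_i|c_i|\log(1-\langle\hat v_i,e\rangle^2)<-k^{-1/2}.$$
It is initially at most $7L$, which proves (4.1).

*Step 2: expansion around $U$.* Write $u=u'+v$ with $u'\in U$ and $v\perp U$. Put $\chi(v)=e^{-\|v\|^2/2}(1,v)\in\mathbb R\times U^\perp$, so that $\|\chi(v)\|\le1$. Expanding $e^{\langle v_i,v\rangle}$ gives $K_{x_i}=T_i+S_i$, where
$$T_i(u)=K(z_i,u')\langle\chi(v_i),\chi(v)\rangle,\qquad S_i(u)=\langle\hat v_i,\hat v\rangle^2\kappa(x_i,u),$$
and
$$\kappa(x_i,u)=K(z_i,u')(1+\|v_i\|^2)(1+\|v\|^2)e^{-(\|v_i\|^2+\|v\|^2)/2}\sum_{j\ge0}\frac{\langle v_i,v\rangle^j}{(j+2)!}.$$
This formula defines a positive semidefinite kernel on $\mathbb R^d$. With $t=\|v\|^2$, its diagonal is $(1+t)^2e^{-t}(e^t-1-t)/t^2$. This is at most $2$ for $t\le1$ and at most $4$ for $t\ge1$. So $\kappa(x,u)=\langle\phi(x),\phi(u)\rangle$ for a feature map with $\|\phi\|\le2$.

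Draw a $k$-sample and put $b=c-c^{(k)}$. Then $\|b\|_1\le2$ and
$$f=\sum_ic_i^{(k)}K_{x_i}+\sum_ib_iS_i+\sum_ib_iT_i. \tag{4.2}$$
We keep the first sum and discard the second.

To bound the second sum, let $Z_i=\hat v_i(\hat v_i\otimes\phi(x_i))^T$. Then
$$S_i(u)=\langle\hat v,Z_i(\hat v\otimes\phi(u))\rangle .$$
The $Z_i$ have norm at most $2$ and can be regarded as acting between spaces of dimension at most $N^2$. Since $\phi\phi^T\preceq4I$, condition (4.1) shows that both $\sum_i|c_i|Z_iZ_i^T$ and $\sum_i|c_i|Z_i^TZ_i$ have norm at most $4k^{-1/2}$. By (7.2), with high probability,
$$\Big\|\sum_ib_iS_i\Big\|_\infty\le2\Big\|\sum_ib_iZ_i\Big\|\le CLk^{-3/4}. \tag{4.3}$$

*Step 3: the third sum.* Condition on $b$. Terms with $\|v_i\|>\rho$ have $\|T_i\|_\infty\le N^{-10}$, and we discard them. If anything remains, normalize the remaining coefficients so that $\|b\|_1=1$. Undoing this normalization multiplies the bounds below by at most $2$. It suffices to approximate, uniformly on $U$, the vector-valued function
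$$F=\sum_ib_iK_{z_i}\,\chi(v_i).$$

On $H_0=\operatorname{span}\{K_{z_i}\}\subset\mathcal H_K$, let $\Sigma=\sum_i|b_i|K_{z_i}\otimes K_{z_i}$. Let $\hat\Sigma$ be the same expression with $b$ replaced by a $k$-sample of $b$, and put $\lambda=C_1L/k$. The operators
$$(\Sigma+\lambda I)^{-1/2}(K_{z_i}\otimes K_{z_i})(\Sigma+\lambda I)^{-1/2}$$
have norm at most $1/\lambda$. Their second moment under the probabilities $|b_i|$ also has norm at most $1/\lambda$. For a sufficiently large absolute constant $C_1$, inequality (7.2) gives $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\lambda I)$ with high probability. Equivalently,
$$\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I).$$
Condition on a sample with this property.

Put $W=\hat\Sigma(\hat\Sigma+\lambda I)^{-1}$ and $r_i=(I-W)K_{z_i}$. Then
$$\|r_i\|_K\le1,\qquad \sum_i|b_i|\,r_i\otimes r_i=\lambda^2(\hat\Sigma+\lambda I)^{-1}\Sigma(\hat\Sigma+\lambda I)^{-1}\preceq2\lambda I. \tag{4.4}$$
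Each $WK_{z_i}$ is a combination of the $k$ sampled units, computable from their Gram matrix. Its coefficients have $\ell_1$-norm at most $\|(\hat\Sigma+\lambda I)^{-1}K_{z_i}\|_K\le1/\lambda\le N$.

With a second, independent $k$-sample $b^{(k)}$, define
$$\tilde F=\sum_ib_i(WK_{z_i})\chi(v_i)+\sum_ib_i^{(k)}r_i\,\chi(v_i).$$
Thus $\tilde F=\sum_zK_za_z$, where $z$ runs over at most $2k$ of the points $z_i$ and $\sum_z\|a_z\|\le3N$. In particular, $F-\tilde F$ is $4N$-Lipschitz. Its norm is at most $4Ne^{-\rho^2/2}$ at points whose distance from every $z_i$ is at least $\rho$.

Let $\mathcal T$ be an $N^{-2}$-net of the rest of $U$. It can be chosen with
$$|\mathcal T|\le N^2(3\rho N^2)^{\dim U},\qquad\text{so that}\qquad \log|\mathcal T|\le CL^2\sqrt k .$$
Apply Lemma 4.1 with $i$ drawn according to $|b_i|$, $\xi(u')=\operatorname{sgn}(b_i)r_i(u')\chi(v_i)$, $w=r_i$ and $\sigma^2=2\lambda$. Take $h_{u'}$ to be the projection of $K_{u'}$ onto $H_0$. The hypotheses follow from (4.4). With high probability,
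$$\sup_{u'\in U}\|F(u')-\tilde F(u')\|\le CL^2k^{-3/4}+4/N. \tag{4.5}$$

*Step 4: the network.* Write $a_z=(\alpha_z,w_z)\in\mathbb R\times U^\perp$. The resulting approximation of the third sum in (4.2) is
$$\langle\tilde F(u'),\chi(v)\rangle=\sum_z(\alpha_z+\langle w_z,u-z\rangle)K_z(u). \tag{4.6}$$
Undo the normalization, apply Lemma 4.2 to each term, and add the first sum in (4.2). The result $g$ has at most $5k$ kernel units. Part (i) follows from (4.3) and (4.5).

For (ii), every center $z$ in (4.6) lies within $\rho$ of some $x_i$, so $t=\|u-z\|\ge\rho$. The corresponding term is at most $\|a_z\|\sqrt{1+t^2}\,e^{-t^2/2}\le\|a_z\|N^{-10}$ in absolute value. Both $f(u)$ and the first sum in (4.2) are at most $e^{-2\rho^2}$ in absolute value. The errors from Lemma 4.2 total at most $2kN^{-10}$. □

The second construction uses a correction whose units are narrow in one random direction. They remain bounded however narrow they are, and this keeps their sampling error small uniformly in the input.

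**Proposition 4.4** *Let $f=\sum_ic_iK_{x_i}$ be a short sum with $\|x_i\|\le R$, where $1\le R\le N$. In polynomial time one can construct a combination $h$ of at most $CkL$ elements of $\mathcal G$, stored and evaluated at cost $O(kLd)$, such that with high probability*

*(i) $\|f-h\|_\infty\le CR^3L^{7/2}/k$;*

*(ii) $|f(u)-h(u)|\le1/N$ whenever $\|u\|\ge\rho R$.*

**Proof.** *Step 1: principal directions of the sampling error.* For a matrix $A\succeq0$, put
$$K^A(x,u)=\exp\big(-\tfrac12\|x\|^2-\tfrac12\|u\|^2+\langle x,Au\rangle\big).$$
These kernels are positive semidefinite, and $K^I=K$. If $A\preceq A'$, then
$$K^{A'}(x,u)-K^A(x,u)=K^A(x,u)\big(e^{\langle x,(A'-A)u\rangle}-1\big)$$
is also positive semidefinite.

Let $\theta=(1+R^{-2})^{-1/2}$ and $\tilde K=K^{I/\theta^2}$, so that $\tilde K(x_i,x_i)\le e$. Draw a $k$-sample, put $b=c-c^{(k)}$, and form the positive semidefinite matrix
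$$\Gamma=\sum_{i,j}b_ib_j\tilde K(x_i,x_j)\,x_ix_j^T .$$
If $\tilde\phi$ is a feature map of $\tilde K$, then $\operatorname{tr}\Gamma=\|\sum_ib_i\tilde\phi(x_i)\otimes x_i\|^2$. By (7.1), for a suitable absolute constant $C_2$, with high probability
$$\operatorname{tr}\Gamma\le\Delta^2,\qquad \Delta:=C_2R\sqrt{L/k}.$$
Condition on a vector $b$ with this property.

Let $\ell=\lceil\log_2k\rceil$. For $0\le s\le\ell$, let $P_s$ be the orthogonal projection onto the leading $\min(d,2^s-1)$ eigenvectors of $\Gamma$. Put $P_{\ell+1}=I$ and $\Pi_s=P_{s+1}-P_s$. The $j$-th eigenvalue of $\Gamma$ is at most $\Delta^2/j$. Hence, for $v$ in the range of $\Pi_s$ and every $A$ with $0\preceq A\preceq I/\theta^2$,
$$\sum_{i,j}b_ib_j\langle x_i,v\rangle\langle x_j,v\rangle K^A(x_i,x_j)\le\langle v,\Gamma v\rangle\le2^{-s}\Delta^2\|v\|^2. \tag{4.7}$$

*Step 2: a telescoping decomposition.* Differentiating $K^{P_s+\tau\Pi_s}$ with respect to $\tau$ gives
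$$f=\sum_ic_i^{(k)}K_{x_i}+\Big(\sum_ib_ie^{-\|x_i\|^2/2}\Big)K_0+\sum_{s=0}^{\ell}r_s, \tag{4.8}$$
where $K_0$ is the kernel unit centered at the origin and
$$r_s(u)=\int_0^1\sum_ib_i\langle x_i,\Pi_su\rangle K^{P_s+\tau\Pi_s}(x_i,u)\,d\tau .$$

We keep the first two terms of (4.8) and discard $r_\ell$. For $0\preceq A\preceq I$ we have $K^A(u,u)\le1$. The Cauchy–Schwarz inequality in the Hilbert space of $K^A$, together with (4.7), therefore gives
$$|r_\ell(u)|\le\Delta\|u\|/\sqrt k\le CR^2L/k\qquad(\|u\|\le\rho R). \tag{4.9}$$

*Step 3: a random representation of $r_s$.* Fix $s<\ell$ and put $B=2\rho^2R$. Draw $\tau$ uniformly from $[0,1]$ and set $A=P_s+\tau\Pi_s$. Then draw $\omega$ from the normal law $\mathcal N(0,A)$ and, independently, $\beta$ uniformly from $[-B,B]$. Define
$$\Phi(u)=\exp\Big(-\tfrac12\langle u,(I-\theta^2A)u\rangle-\tfrac12(\theta\langle\omega,u\rangle-\beta)^2\Big),$$
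$$w=2B\sqrt{\frac e{2\pi}}\sum_ib_i\alpha_i\cos\Big(\beta-\frac{\langle\omega,x_i\rangle}\theta\Big)\Pi_sx_i,\qquad \alpha_i=\exp\Big(-\frac{\|x_i\|^2}2+\frac{\langle x_i,Ax_i\rangle}{2\theta^2}\Big)\le\sqrt e .$$
The function $\Phi$ is a positive multiple of an element of $\mathcal G$. Since $1-\theta^2\ge1/(2R^2)$,
$$\Phi(u)\le e^{-\|u\|^2/(4R^2)},\qquad \|u\|\,e^{-\|u\|^2/(4R^2)}\le R. \tag{4.10}$$

We first compute the mean of $\langle w,u\rangle\Phi(u)$. Gaussian integration gives
$$\sqrt{\frac e{2\pi}}\int_{\mathbb R}e^{-(t-\beta)^2/2}\cos(\beta-p)\,d\beta=\cos(t-p),$$
$$\alpha_i\,e^{-\langle u,(I-\theta^2A)u\rangle/2}\;\mathbb E_\omega\cos\langle\omega,\theta u-x_i/\theta\rangle=K^A(x_i,u).$$
So the mean differs from $r_s(u)$ only by the omitted integral over $|\beta|>B$. For $\|u\|\le\rho R$, this difference is at most
$$2e\rho R^2\Pr\{|\theta\langle\omega,u\rangle+\zeta|>B\},$$
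where $\zeta$ is an independent standard normal variable. Given $\tau$, the variable inside the probability is centered normal with variance at most $2\rho^2R^2$. The probability is thus at most $2e^{-\rho^2}$, and
$$|\mathbb E\langle w,u\rangle\Phi(u)-r_s(u)|\le N^{-10}\qquad(\|u\|\le\rho R). \tag{4.11}$$

Next we bound the second moment of $w$. For real $t_i$ and $p_i$,
$$\Big(\sum_it_i\cos(\beta-p_i)\Big)^2\le\sum_{i,j}t_it_j\cos(p_i-p_j).$$
Moreover,
$$\alpha_i\alpha_j\,\mathbb E_\omega\cos\big(\langle\omega,x_i-x_j\rangle/\theta\big)=K^{A/\theta^2}(x_i,x_j).$$
Taking $t_i=b_i\alpha_i\langle x_i,v\rangle$ with $v$ in the range of $\Pi_s$, we obtain from (4.7)
$$\mathbb E\,ww^T\preceq\sigma^2\Pi_s,\qquad \sigma:=2B\Delta\,2^{-s/2}. \tag{4.12}$$

Let $\bar w=w$ if $\|w\|\le\sigma\sqrt k$, and $\bar w=0$ otherwise. The rank of $\Pi_s$ is at most $2^s$, so (4.12) and Markov's inequality give $\Pr\{\bar w\ne w\}\le2^s/k$. By (4.10), (4.12) and the Cauchy–Schwarz inequality,
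$$|\mathbb E\langle w-\bar w,u\rangle\Phi(u)|\le R\sigma\sqrt{2^s/k}=2RB\Delta/\sqrt k. \tag{4.13}$$
Note also that $\|\bar w\|\le CR^2L^{3/2}\le N^3$.

*Step 4: sampling.* Put $\xi(u)=\langle\bar w,u\rangle\Phi(u)$, and let $h_s$ be the average of $k$ independent copies of $\xi$. Since $A$, $\omega$ and $\bar w$ are supported on the range of $P_{s+1}$,
$$\xi(u)=\xi(P_{s+1}u)\,e^{-\|u-P_{s+1}u\|^2/2}.$$
To bound $h_s-\mathbb E\xi$ on the ball $\|u\|\le\rho R$, we may therefore restrict $u$ to that range, whose dimension is less than $2^{s+1}$.

On this ball, $\xi$ has Lipschitz constant at most $N^5(1+\|\omega\|)$, and $\mathbb E(1+\|\omega\|)\le1+\sqrt{2k}\le N$. By Markov's inequality, $h_s-\mathbb E\xi$ is $2N^{10}$-Lipschitz there with probability at least $1-N^{-4}$. Take an $N^{-12}$-net $\mathcal T$ of the restricted ball with $\log|\mathcal T|\le C2^sL$.

By (4.10) and (4.12), Lemma 4.1 applies to $(\xi/R,\bar w)$, with the deterministic vectors $R^{-1}e^{-\|u\|^2/(4R^2)}\Pi_su$. With probability at least $1-N^{-4}$, the error on the net is at most
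$$CR\sigma L\sqrt{2^s/k}=2CRB\Delta L/\sqrt k .$$
Here the factor $2^s$ from the size of the net has canceled against the variance in (4.12). Together with (4.11) and (4.13), this shows that, with probability at least $1-2N^{-4}$,
$$\sup_{\|u\|\le\rho R}|h_s(u)-r_s(u)|\le CR^3L^{5/2}/k. \tag{4.14}$$

*Step 5: the network.* Add $h_0,\dots,h_{\ell-1}$ to the first two terms of (4.8), and apply Lemma 4.2 to each copy of $\xi$. The result $h$ has at most $k+1+2k\ell\le CkL$ units. On the ball $\|u\|\le\rho R$, the bound in (i) follows from (4.9) and from summing (4.14) over $s$.

Outside this ball, $f$ and the first two terms of (4.8) are each at most $2e^{-(\rho-1)^2/2}$ in absolute value. By (4.10), each copy of $\xi$ is at most $N^3\rho Re^{-\rho^2/4}\le N^{-10}$. Adding the errors from Lemma 4.2 proves (ii) and completes (i).

We store the $k$ sampled centers, fewer than $2k$ eigenvectors of $\Gamma$, and the parameters $(s,\tau,\beta,\omega,\bar w)$ of each copy. Given $u$, the numbers $\|P_su\|^2$ for $s\le\ell$ are computed in $O(kd)$ operations in total. Each unit then takes $O(d)$ further operations. □

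The nets in both proofs are used only in the analysis and are never constructed.

## 5 Suboptimal solutions computable in polynomial time

We now allow arbitrary centers $x_i$.

**Theorem 5.1** *There is a randomized algorithm that, given $f=\sum_{i=1}^mc_iK_{x_i}$ on $\mathbb R^d$ and $n\ge3$, runs in time polynomial in $m,d,n$ and returns $g\in\operatorname{span}_nG_K$ such that, with probability at least $1-n^{-2}$,*
$$\|f-g\|_\infty\le C\,\|c\|_1\frac{\log^2n}{n^{3/4}}.$$

**Proof.** We may assume that $\|c\|_1=1$. We may also assume that $n$ is large, since otherwise $g=0$ suffices. Put $N=\lfloor n/10\rfloor$ and replace $c$ by an $N^2$-sample. By (7.1), with high probability this changes $f$ by at most $C\sqrt L/N$. So we may assume that $f$ is a short sum.

Join two centers when their distance is at most $4\rho$. Each connected component has diameter at most $4\rho N^2\le N^3$. Let $p$ be its mass, that is, the sum of its $|c_i|$.

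If $p<1/N$, approximate the contribution of the component by zero. Otherwise translate the component, divide its coefficients by $p$, and apply Proposition 4.3 with $k=\lceil pN\rceil\le2pN$. The total number of units is at most $10N$.

The error of a single component is at most
$$\max\{1/N,\ CpL^2(pN)^{-3/4}\}\le CL^2N^{-3/4}.$$
At distance at least $2\rho$ from the component, its error is at most $p/N$. Every $u$ is at distance less than $2\rho$ from at most one component. So the total error is at most $CL^2N^{-3/4}+1/N$.

The proposition is used at most $N$ times, so the failure probability is at most $CLN^{-3}\le n^{-2}$. □

With adjustable covariances, we reach the exponent of the lower bound in Proposition 3.1(ii).

**Theorem 5.2** *There is a randomized algorithm that, given $f=\sum_{i=1}^mc_iK_{x_i}$ on $\mathbb R^d$ and $n\ge3$, runs in time polynomial in $m,d,n$ and returns $h\in\operatorname{span}_n\mathcal G$ such that, with probability at least $1-n^{-2}$,*
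$$\|f-h\|_\infty\le\|c\|_1\,\frac{\exp\big(C\sqrt{\log n\,\log\log n}\big)}n. \tag{5.1}$$
*The network is described by $O(nd)$ real numbers and is evaluated in $O(nd)$ operations. If the $x_i$ lie in a ball of radius $R\ge1$, the right-hand side may be replaced by $C\|c\|_1R^3(\log n)^{9/2}/n$.*

**Proof.** Put $N=\lfloor n/(C_3\log n)\rfloor$, where $C_3$ is a sufficiently large absolute constant. As before, we may assume that $n$ is large and that $f$ is a short sum.

For the last assertion, move one center to the origin and apply Proposition 4.4 with radius $2R$ and $k=N$. If $2R>N$, the zero function already satisfies the bound.

For (5.1), put
$$J=\lceil\sqrt{L/\log L}\,\rceil,\qquad Q=N^{2/J},\qquad R_j=(2\rho)^j .$$
For large $N$ we have $R_J\le N$. We partition the centers into clusters, in rounds. At the start of a round, all unassigned centers are active. While an active center $z$ exists, do the following.

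1. Let $\nu_j$ be the number of active centers within distance $R_j$ of $z$.
2. Choose $j\in\{0,\dots,J-1\}$ with $\nu_{j+1}\le Q\nu_j$. Such a $j$ exists, since otherwise $\nu_J>N^2$.
3. Make the active centers within distance $R_j$ of $z$ a cluster, and call the ball of radius $\rho R_j$ about $z$ its *region*.
4. Deactivate all centers within distance $R_{j+1}$ of $z$ for the rest of the round.

Each round assigns at least a fraction $1/Q$ of the unassigned centers, so there are at most $2QL+1$ rounds. Two clusters from the same round with the same $j$ have disjoint regions, because their base points are more than $R_{j+1}=2\rho R_j$ apart. Hence every $u$ lies in at most $J(2QL+1)$ regions.

Discard the clusters of mass $p<1/N$. For each other cluster, translate by $-z$, divide by $p$, and apply Proposition 4.4 with $R=R_j$ and $k=\lceil pN\rceil$. Since $\sum k\le2N$, there are at most $CNL\le n$ units, and the storage and evaluation costs are $O(nd)$.

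Every cluster, discarded or not, contributes an error of at most $CR_J^3L^{7/2}/N$ inside its region and at most $p/N$ outside it. Therefore
$$\|f-h\|_\infty\le\frac{CJ(2QL+1)(2\rho)^{3J}L^{7/2}+1}N .$$
The logarithm of the numerator is $O(L/J+J\log L)=O(\sqrt{L\log L})$, which gives (5.1). The failure probability is again at most $CLN^{-3}\le n^{-2}$. □

For the learning problem of [16], these theorems give the following.

**Corollary 5.3** *Given any sample of size $m$ in $\mathbb R^d\times\mathbb R$, $\gamma>0$ and $n\ge3$, one can compute in randomized polynomial time networks $g\in\operatorname{span}_nG_K$ and $h\in\operatorname{span}_n\mathcal G$ for which each of the following holds with probability at least $1-n^{-2}$:*

*(i) $\|g^o-g\|_\infty\le C\,\dfrac{y_{\max}\log^2n}{\gamma\,n^{3/4}}$;*

*(ii) $\|g^o-h\|_\infty\le\dfrac{y_{\max}}{\gamma\,n}\exp\big(C\sqrt{\log n\,\log\log n}\big)$.*

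*Conversely, let $n\ge1/\gamma$. In every dimension there is a nonzero sample for which all elements of $\operatorname{span}_n\mathcal G$ have error at least $y_{\max}/(8\gamma n)$. For $d\ge2n$ there is one for which all networks of $n$ kernel units centered at the data have error at least $y_{\max}/(4e\gamma\sqrt n)$.*

**Proof.** Solve (2.1), then use (2.2) and Theorems 5.1 and 5.2. The converse statements follow from Proposition 3.1. □

For any loss that is $1$-Lipschitz in the prediction, bounds (i) and (ii) also bound the change in risk, under all test distributions simultaneously. As an illustration, take bounded outputs, a fixed accuracy and $\gamma=m^{-1/2}$. The sampling bound asks for order $m$ units, which gives no reduction. Corollary 5.3 asks for $m^{2/3+o(1)}$ kernel units or $m^{1/2+o(1)}$ general Gaussian units.

Theorem 5.2 extends to the Laplace, Matérn and inverse multiquadric kernels. These are scale mixtures of Gaussians whose mixing laws are gamma or inverse gamma, so they satisfy the assumption below.

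**Corollary 5.4** *Let $K^\mu(x,u)=\int e^{-t\|x-u\|^2/2}\,d\mu(t)$, where $\mu$ is a probability measure on $(0,\infty)$. Suppose that, for some $A\ge1$ and $a>0$,*
$$\mu\{t\notin[1/T,T]\}\le AT^{-a}\qquad\text{for all }T\ge1 .$$
*Given a quadrature rule depending only on $\mu$ and $n\ge3$, one can compute from $f=\sum_ic_iK^\mu(x_i,\cdot)$, in polynomial time, a network $h\in\operatorname{span}_n\mathcal G$ satisfying (5.1) with probability at least $1-1/n$. Here $C$ depends only on $A$ and $a$.*

**Proof.** We use a standard approximation by exponential sums (cf. [4]). Put $T=(An)^{1/a}$ and discard the mass outside $[1/T,T]$, which is at most $1/n$. In the variable $s=\log t$, the remaining range is covered by $O(\log n)$ disjoint intervals of length one.

For every $r\ge0$, the function $s\mapsto\exp(-re^s)$ is analytic and bounded by $1$ in the strip $|\operatorname{Im}s|<\pi/2$. By Bernstein's theorem, on each interval it is within $C4^{-q}$ of a polynomial of degree $2q-1$. On each interval, use the Gauss rule with at most $q=\lceil\log n\rceil$ nodes for the image of $\mu$. This approximates $K^\mu$ uniformly within $C/n$ by $M=O(\log^2n)$ Gaussian kernels, with nonnegative weights of sum at most $1$.

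Apply Theorem 5.2 to each of the $M$ resulting sums, after rescaling, with $\lfloor n/M\rfloor$ units. For large $n$, adding the errors and the failure probabilities proves the claim. For bounded $n$, take $h=0$. □

## 6 Discussion

In the supremum norm, the rate $n^{-1/2}$ is a limitation of centers placed at the data. Adjustable inner parameters improve it by a power of $n$, independently of the dimension, and the improvement needs only sampling and linear algebra. For general Gaussian units, the best worst-case exponent attainable in polynomial time equals the best exponent attainable with unlimited computation. The results apply to any kernel sum with known coefficients, including support vector machines and kernel density estimates.

For units of fixed shape, we prove the polynomial-time exponent $3/4$, while networks with exponent $1$ exist. Whether such networks can be found efficiently remains open.

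The algorithms start from the coefficients of the full solution, so they reduce the cost of the model and leave the cost of training unchanged. They do not certify the accuracy of an individual run. Their weights have both signs, even when $c\ge0$, and Lemma 4.2 produces pairs of nearby units with large weights. In finite precision, one would store each pair as a Gaussian times an affine function. We have not optimized the constants or the subpolynomial factor, and we make no claim about performance at small $n$.

## 7 Appendix

We state the probabilistic inequalities used above.

Let $X_1,\dots,X_k$ be independent copies of a random element $X$ of a Hilbert space with $\|X\|\le B$. A second-moment computation and the bounded-differences inequality [20] give, with probability at least $1-e^{-\eta}$,
$$\Big\|\frac1k\sum_jX_j-\mathbb EX\Big\|\le\frac{B(1+\sqrt{2\eta})}{\sqrt k}. \tag{7.1}$$

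Let $Z_1,\dots,Z_k$ be independent copies of a random $r_1\times r_2$ matrix $Z$ with $\|Z\|\le B$ and $\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}\le v$. The matrix Bernstein inequality [26, Chapter 6] gives, with probability at least $1-(r_1+r_2)e^{-\eta}$,
$$\Big\|\frac1k\sum_jZ_j-\mathbb EZ\Big\|\le C\Big(\sqrt{\frac{v\eta}k}+\frac{B\eta}k\Big). \tag{7.2}$$
Outside Lemma 4.1, we use (7.1) and (7.2) with $\eta=7L$.

For independent uniform signs $\epsilon_j$, vectors $a_j$ in a Hilbert space, and $p\ge2$, the Khintchine–Kahane inequality states that
$$\Big(\mathbb E\Big\|\sum_j\epsilon_ja_j\Big\|^p\Big)^{1/p}\le\sqrt p\,\Big(\sum_j\|a_j\|^2\Big)^{1/2}. \tag{7.3}$$

For independent random elements $Y_j$ of a finite-dimensional normed space, independent of the signs, and $q\ge1$, symmetrization gives
$$\Big(\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|^q\Big)^{1/q}\le2\Big(\mathbb E\Big\|\sum_j\epsilon_jY_j\Big\|^q\Big)^{1/q}. \tag{7.4}$$
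For the last two inequalities, see [17].

## Bibliography

[1] B. Awerbuch and D. Peleg. Sparse partitions. *Proc. FOCS*, 503–513, 1990.

[2] F. Bach. Sharp analysis of low-rank kernel matrix approximations. *Proc. COLT*, 2013.

[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39:930–945, 1993.

[4] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 28:131–149, 2010.

[5] R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. Preprint, 2023.

[6] C. J. C. Burges. Simplified support vector decision rules. *Proc. ICML*, 71–77, 1996.

[7] M. Charikar, M. Kapralov, and E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. *Proc. SODA*, 2024.

[8] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

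[9] O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.

[10] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[11] R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.*, 25, 2024.

[12] C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *J. ACM*, 60(6), 2013.

[13] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

[14] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *Proc. STOC*, 553–562, 2010.

[15] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *Proc. COLT*, 2019.

[16] V. Kůrková and M. Sanguineti. Learning with generalization capability by kernel methods of bounded complexity. Technical Report 901, Institute of Computer Science, Academy of Sciences of the Czech Republic, 2003.

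[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[19] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 85:98–109, 1996.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

[21] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 63:867–887, 2020.

[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–81, Exposé V, École Polytechnique.

[23] T. Poggio and F. Girosi. Networks for approximation and learning. *Proc. IEEE*, 78:1481–1497, 1990.

[24] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Proc. NIPS*, 2007.

[25] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *Proc. NIPS*, 2015.

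[26] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

[27] T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.*, 57:45–74, 2023.
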